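\documentclass[a4paper,11pt,reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\SBV}{SBV}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

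\title{Cantor parts of minimizers of total variation\\
regularization problems with $L^p$ fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The functional $\TV(u)+\lambda\|u-g\|_p^\gamma$ is considered on the unit cube of $\R^n$, with
$n\ge2$, $\lambda>0$ and $\gamma>1$. The exponents $p\in[1,\infty]$ are determined for which an
input $g$ in $\SBV$ always admits a minimizer in $\SBV$. For inputs in $\SBV\cap L^p$ this happens
if and only if $p=2$. For bounded inputs it happens if and only if $2\le p<\infty$, and for inputs
continuous up to the boundary if and only if $1<p<\infty$. The main step is the construction, for
every $p\in(1,\infty)\setminus\{2\}$, of an input in $W^{1,1}$, bounded when $p<2$, whose unique
minimizer is a non-constant continuous function with purely Cantor derivative. In the positive
cases, the singular part of the derivative of every minimizer is bounded, as a measure, by that of
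the input.
\end{abstract}

\tableofcontents

\section{Introduction}

Total variation regularization, introduced in image processing by Rudin, Osher, and Fatemi
\cite{ROF}, is expected to keep the singularities of an image without adding new ones. For edges
this is a theorem. Caselles, Chambolle, and Novaga \cite{CCN} proved that, with quadratic fidelity,
the jump set of the minimizer is contained in that of the input. By the work of Valkonen
\cite{Valkonen} and of Chambolle and {\L}asica \cite{CL}, the same holds for bounded $\BV$ inputs
and every $L^p$ fidelity with $1<p<\infty$. The picture is less complete for the other singular
component of a $\BV$ derivative, the Cantor part. For quadratic fidelity, the inequality
$|Du|\le|Dg|$ between minimizer and input holds in dimension one (see \cite{GL} and the references
therein). On convex domains of any dimension, again for quadratic fidelity, {\L}asica and Rybka
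\cite{LR} showed that inputs in $W^{1,1}$ have minimizers in $W^{1,1}$, and they bounded the total
mass of the singular part for inputs in $\BV$.

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, let $\lambda,\gamma>0$, $p\in[1,\infty]$, and
let $g\in L^p(\Omega)$ be the input. We consider the minimizers in $\BV(\Omega)\cap L^p(\Omega)$ of
\begin{equation}\label{eq:F}
	F(u)=\TV(u)+\lambda\|u-g\|_p^\gamma,\qquad \TV(u)=|Du|(\Omega).
\end{equation}
Lussardi, Morandotti, and Stra \cite{LMS} studied this family and a nonlinear variant of it for
$n=1$. They showed that a minimizer can inherit a Cantor part from the input. With a view to images,
they asked whether an input in $\SBV$, that is, one without Cantor part, always admits a minimizer
in $\SBV$. We address two forms of this question for \eqref{eq:F}:
\begin{enumerate}[label=Q\arabic*:]
	\item Can all minimizers have a Cantor part when the input has none?
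	\item When does $|D^su|\le|D^sg|$ hold as an inequality between measures?
\end{enumerate}

The results on jumps suggest that all exponents $1<p<\infty$ should behave alike. This is true for
$n=1$ and false for $n\ge2$. On the cube, with $\gamma>1$, the answer to Q1 is positive for every
$p\ne2$, and the input can be taken in $W^{1,1}$. Thus the $W^{1,1}$ regularity theorem of \cite{LR}
extends to no other exponent. For $1<p<2$ the input is also bounded, so the theorems of
\cite{Valkonen,CL} have no analogue for the Cantor part in that range.

The mechanism is as follows. The curvature of the level lines of a planar minimizer is proportional
to $|u-g|^{p-2}(u-g)$. Two level lines which are very close to each other must have nearly the same
curvature on average. Hence a steep rise of $u$ has to be compensated by a variation of $g$. If
$p\ne2$, the function $s\mapsto|s|^{p-2}s$ has unbounded slope, at $0$ or at infinity. On thin strips
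transversal to the level lines we give $u-g$ a value at which this slope is large, so that a very
small variation of $g$ there provides the whole compensation. Placing $N$ strips across a layer of
thickness $h$ costs roughly $Nh$ in the variation of $g$, and the level lines stay ordered if $N^2h$
is large. Both requirements can be met as $h\to0$.

Our examples are certified by the unit normal of a foliation, a device which is classical for
functions of least gradient \cite{BDGG}. The foliation is obtained by adding successive small and
rapidly varying corrections, in the spirit of the constructions used to disprove $L^1$ estimates
\cite{CFM}. The positive answers to Q2, which show that the examples are sharp, are shorter. They
come from a reduction to $p=2$ and a localized form of the Bernstein-type estimates of
\cite{LR,Porretta}.

Section~\ref{sec:prelim} contains the facts on $\BV$ functions and the optimality conditions that we
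use. Section~\ref{sec:interior} deals with $1<p<\infty$, first with the creation of a Cantor part
and then with the cases in which none is created. Section~\ref{sec:endpoint} deals with $p=1$ and
$p=\infty$ and completes the classification.

\subsection{Main results and open questions}

We say that $F$ \emph{preserves $\SBV$ on a class of inputs} if, for every $g$ in that class, at
least one minimizer of $F$ belongs to $\SBV(\Omega)$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\Omega=(0,1)^n$, $\lambda>0$, $\gamma>1$, and $p\in[1,\infty]$. Then $F$ preserves
$\SBV$
\begin{enumerate}
	\item on $\SBV(\Omega)\cap L^p(\Omega)$ if and only if $p=2$;
	\item on $\SBV(\Omega)\cap L^\infty(\Omega)$ if and only if $2\le p<\infty$;
	\item on $\SBV(\Omega)\cap C(\overline\Omega)$ if and only if $1<p<\infty$.
\end{enumerate}
\end{theorem}

This follows from three more precise statements.
\begin{itemize}
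	\item Creation for $1<p<\infty$, $p\ne2$. Theorem~\ref{thm:creation}, the central result, gives
	for all $\gamma>1$ and $\lambda>0$ an input in $W^{1,1}$ whose unique minimizer satisfies
	$Du=D^cu\ne0$. It holds in every bounded Lipschitz planar domain, and in product domains for
	$n\ge3$. The input is bounded if $p<2$ and lies in every $L^r$, $r<\infty$, if $p>2$.
	\item No creation. Theorem~\ref{thm:domination} gives $|D^su|\le|D^sg|$ for every minimizer if
	$p=2$, if $2<p<\infty$ and $g$ is bounded, or if $1<p<2$ and $g$ is bounded and continuous. Here
	$g\in\BV\cap L^p$, while the domain and $\gamma>0$ are arbitrary.
	\item Creation for $p=1$ and $p=\infty$. Theorem~\ref{thm:endpoint} gives, on the cube and for
	any prescribed $r<\infty$, a continuous input in $W^{1,r}$ all of whose minimizers have a Cantor
	part. Besides $\gamma>1$, it covers the model $p=\gamma=1$ of Chan and Esedo\=glu \cite{CE} for
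	$\lambda\ge6$.
\end{itemize}

Some questions remain open. Apart from $p=\gamma=1$, our counterexamples are proved only for
$\gamma>1$, and the nonlinear total variation of \cite{LMS} is not treated here. For
$p\in(1,\infty)\setminus\{2\}$, inputs in $W^{1,r}$ with $r>n$ have minimizers in $W^{1,1}$ by
Theorem~\ref{thm:domination}, whereas inputs in $W^{1,1}$ need not. We do not know what happens for
$1<r\le n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic properties of \texorpdfstring{$\BV$}{BV} functions}

We follow \cite{AFP}. For $v\in\BV(\Omega)$ we write $Dv=\nabla v\,\mathcal L^n+D^sv$ and
$D^sv=D^cv+D^jv$, and $v\in\SBV(\Omega)$ means $D^cv=0$. The jump set is $J_v$, the traces on it are
$v^\pm$, and $\tilde v$ is the approximate limit, which exists $\mathcal H^{n-1}$-a.e.\ outside
$J_v$. For a compact interval $I=[t_1,t_2]$ we set $v_I=(v\vee t_1)\wedge t_2$. The conjugate
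exponent of $p$ is $p'$. The following facts are in \cite[Proposition~3.92 and Theorem~3.99]{AFP}.

\begin{proposition}\label{prop:BV}
Let $v\in\BV(\Omega)$.
\begin{enumerate}
	\item\label{it:null} $|D^cv|$ vanishes on sets which are $\sigma$-finite for $\mathcal H^{n-1}$,
	and on $\{\tilde v=t\}$ for every $t\in\R$.
	\item\label{it:chain} If $v$ takes values in a compact interval on which $b$ is $C^1$, then
	$b(v)\in\BV(\Omega)$ and $D^sb(v)=a\,D^sv$, where $a=b'(\tilde v)$ outside $J_v$ and
	$a=\bigl(b(v^+)-b(v^-)\bigr)/(v^+-v^-)$ on $J_v$.
	\item\label{it:trunc} $|Dv|=|Dv_I|+|D(v-v_I)|$, and $D^cv_I$ is the restriction of $D^cv$ to
	$\{\tilde v\in I\}$.
\end{enumerate}
\end{proposition}

By \ref{it:null}, the inequality $|D^su|\le|D^sg|$ implies $|D^cu|\le|D^cg|$. Minimizers of $F$
exist by the direct method. If $p<\infty$ and $g$ is bounded, then every minimizer satisfies
$\|u\|_\infty\le\|g\|_\infty$, since otherwise a truncation would decrease $F$ strictly.

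\subsection{Technical results}

We begin with a necessary condition for minimality.

\begin{lemma}\label{lem:necessary}
Let $1<p<\infty$, $\lambda,\gamma>0$, and let $u\ne g$ minimize $F$. Set
$b(s)=\lambda\gamma\|u-g\|_p^{\gamma-p}|s|^{p-2}s$. Then
\begin{equation}\label{eq:VI}
	\TV(v)-\TV(u)+\int_\Omega b(u-g)(v-u)\ge0\qquad\forall v\in\BV(\Omega)\cap L^p(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Compare $u$ with $u+t(v-u)$, use the convexity of $\TV$, divide by $t$, and let $t\to0^+$. The
fidelity term is differentiable at $u$ because $u\ne g$.
\end{proof}

\begin{lemma}\label{lem:truncation}
Let $b:\R\to\R$ be continuous and increasing. Let $u\in\BV(\Omega)$ and $g$ be bounded, and suppose
that the inequality in \eqref{eq:VI} holds for all bounded $v\in\BV(\Omega)$. Then, for every
compact interval $I$ and every $v\in\BV(\Omega)$ with values in $I$,
\[
	\TV(v)-\TV(u_I)+\int_\Omega b(u_I-g)(v-u_I)\ge0 .
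\]
\end{lemma}

\begin{proof}
Test \eqref{eq:VI} with $v+u-u_I$. By Proposition~\ref{prop:BV}\ref{it:trunc}, its total variation
is at most $\TV(v)+\TV(u)-\TV(u_I)$. This gives the claim with $b(u-g)$ in place of $b(u_I-g)$. It
remains to note that $\bigl(b(u-g)-b(u_I-g)\bigr)(v-u_I)\le0$, because $v\le u_I$ where $u>u_I$ and
$v\ge u_I$ where $u<u_I$.
\end{proof}

The next notion gives a sufficient condition, and also constrains all the other minimizers.

\begin{definition}\label{def:calibration}
Let $p\in[1,\infty]$, $g\in L^p(\Omega)$, and $u\in\BV(\Omega)\cap L^p(\Omega)$. A
\emph{calibration} of $(u,g)$ is a field $z\in C(\Omega;\R^n)$ with $|z|\le1$ and
$k=\Div z\in L^{p'}(\Omega)$ such that
\begin{gather}
	\int_\Omega z\cdot\dd Dv=-\int_\Omega kv\qquad\forall v\in\BV(\Omega)\cap L^p(\Omega),
	\label{eq:green}\\
	\int_\Omega z\cdot\dd Du=\TV(u),\qquad
	\int_\Omega k(u-g)=\|k\|_{p'}\|u-g\|_p>0 .\label{eq:saturation}
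\end{gather}
\end{definition}

\begin{lemma}\label{lem:calibration}
Let $z$ be a calibration of $(u,g)$, let $\gamma\ge1$, and assume that
\begin{equation}\label{eq:lambda}
	\lambda\gamma\|u-g\|_p^{\gamma-1}=\|k\|_{p'} .
\end{equation}
Then $u$ minimizes $F$, and every minimizer $v$ satisfies
\begin{equation}\label{eq:rigidity}
	Dv=z\,|Dv|,\qquad \int_\Omega k(v-g)=\|k\|_{p'}\|v-g\|_p .
\end{equation}
If $\gamma>1$, then also $\|v-g\|_p=\|u-g\|_p$. If moreover $1<p<\infty$, then $v=u$.
\end{lemma}

\begin{proof}
For $v\in\BV(\Omega)\cap L^p(\Omega)$, the bound $|z|\le1$ and H\"older's inequality give
\[
	\TV(v)\ge-\int_\Omega kv=\TV(u)+\int_\Omega k(u-g)-\int_\Omega k(v-g)
	\ge\TV(u)-\|k\|_{p'}\bigl(\|v-g\|_p-\|u-g\|_p\bigr).
\]
By \eqref{eq:lambda} and the convexity of $t\mapsto t^\gamma$,
\[
	\lambda\|v-g\|_p^\gamma\ge\lambda\|u-g\|_p^\gamma+\|k\|_{p'}\bigl(\|v-g\|_p-\|u-g\|_p\bigr).
\]
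Adding these we get $F(v)\ge F(u)$. The remaining statements are the equality cases of the three
inequalities used.
\end{proof}

\begin{remark}\label{rmk:scaling}
A calibration of $(u,g)$ also calibrates $(cu,cg)$ for every $c>0$. If $\gamma>1$, condition
\eqref{eq:lambda} can therefore be met for any given $\lambda>0$ by a choice of $c$.
\end{remark}

\section{The exponents \texorpdfstring{$1<p<\infty$}{1<p<infinity}}\label{sec:interior}

In Section~\ref{sec:creation} we construct a Sobolev input whose minimizer is a Cantor staircase. In
Section~\ref{sec:domination} we show that no Cantor part is created under the complementary
assumptions on $p$ and $g$.

\subsection{A Cantor part is created}\label{sec:creation}

Fix $p\in(1,\infty)\setminus\{2\}$ and set
\[
	q=\frac1{p-1}\ne1,\qquad\theta=\frac1{|1-q|},\qquad\beta(t)=\sign(t)\,|t|^q .
\]
Thus $\beta$ is the inverse of $s\mapsto|s|^{p-2}s$. Let $\T=\R/\pi\Z$ and $S=\T\times[1,2]$, with
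coordinates $(x,y)$. In this subsection $C$ denotes constants depending only on $q$.

\begin{definition}\label{def:admissible}
A pair $(U,\Phi)$ is \emph{admissible} if $U\in C^\infty([1,2])$ is non-decreasing,
$\Phi\in C^\infty(S)$ vanishes for $y\notin[9/8,15/8]$, and $m=1+\Phi_{xx}$ is positive on $S$. To
such a pair we associate
\[
	G(x,y)=U(y)-\Bigl(\frac{m(x,y)}y\Bigr)^q .
\]
\end{definition}

Later $y$ will label the closed leaves of a foliation of an annulus, and $m/y$ will be their
curvature. In these coordinates $U$ will be the minimizer and $G$ the input. The leaves are disjoint
as long as $\Phi_x$ and $\Phi_y$ are small. The next lemma concentrates the growth of $U$ on a
smaller set, while controlling the changes of $\Phi$ in $C^1$ and of $G$ in $W^{1,1}$.

\begin{lemma}\label{lem:step}
Let $(U,\Phi)$ be admissible and let $R\ge1$, $M>0$ be such that
\[
	\tfrac12<m^{1-q}<2R\ \text{ on }S,\qquad U'\le M,\qquad U(2)-U(1)\le1 .
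\]
Suppose that $U'$ is supported in a finite union $K\subset[5/4,7/4]$ of non-degenerate closed
intervals. Let $R'\ge R$, $\delta\in(0,1)$, $r\in[1,\infty)$, $\eta>0$, and let $N\ge2$ be an
integer. Then there are a finite union $\hat K\subset K$ of non-degenerate closed intervals, with
$|\hat K|=\delta|K|$, and an admissible pair $(\hat U,\hat\Phi)$ such that
\begin{enumerate}
	\item\label{it:structure} $\hat U'$ is supported in $\hat K$, $\hat U'\le2M/\delta$, $\hat U=U$
	outside $K$, and $\frac12<\hat m^{1-q}<2R'$ on $S$;
	\item\label{it:small}
	$\|\hat U-U\|_\infty+\|\hat\Phi_x-\Phi_x\|_\infty+\|\hat m-m\|_{L^r(S)}\le\eta$;
	\item\label{it:order}
	$\displaystyle\|\hat\Phi_y-\Phi_y\|_\infty\le C\,\frac{RM}{\delta N^2}+\eta$;
	\item\label{it:cost}
	$\displaystyle\|\hat G-G\|_{W^{1,1}(S)}\le C\Bigl((R')^\theta N|K|+\frac R{R'}\Bigr)+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction depends on two small parameters: first $w$ is chosen, and then $\eps$. All the data
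in the statement are fixed. The set
\[
	J=\bigl\{t>0:\tfrac12<t^{1-q}<2R'\bigr\}
\]
is an open interval with compact closure in $(0,\infty)$. It contains the compact range of $m$ and
the number $m_*=(R')^{1/(1-q)}$. Both for $q>1$ and for $q<1$ we have
\begin{equation}\label{eq:J}
	t^{q-1}<2\quad\text{and}\quad t<(2R')^\theta\qquad\forall t\in J .
\end{equation}
Let $x_i=i\pi/N$, $i=1,\dots,N$, be equally spaced nodes in $\T$.

\medskip
\emph{Step 1: insertion of the strips.}
Choose $\chi\in C_c^\infty\bigl((9/8,15/8);[0,1]\bigr)$ with $\chi=1$ on $K$ and
$|\supp\chi|\le2|K|$. Choose $\psi\in C_c^\infty\bigl((-2,2);[0,1]\bigr)$ with $\psi=1$ on $[-1,1]$
and $\int|\psi'|=2$. For $w<\pi/(4N)$ let $\psi_w(x)=\sum_i\psi\bigl((x-x_i)/w\bigr)$ on $\T$, and
define
\[
	\bar m=m+\chi\psi_w(m_*-m)+c_w,\qquad
	c_w(y)=-\frac{\chi(y)}\pi\int_\T\psi_w(m_*-m)\dd x .
\]
As $w\to0$ we have $c_w\to0$ in $C^1([1,2])$. Since $\bar m-c_w$ is a convex combination of $m$ and
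$m_*$, the function $\bar m$ takes values in $J$ for small $w$.

For each $y$, the difference $\bar m-m$ has zero mean on $\T$. Let $\bar\Phi-\Phi$ be the periodic
solution with zero mean of $(\bar\Phi-\Phi)_{xx}=\bar m-m$. Then $(U,\bar\Phi)$ is admissible, and
we call $\bar G$ the associated function.

Let $Z_w=\supp\psi_w\times\supp\chi$. The functions $\bar m-m$ and $\partial_y(\bar m-m)$ are
bounded independently of $w$, and they tend to $0$ uniformly outside $Z_w$. Hence they tend to $0$
in $L^r(\T)$, uniformly in $y$. It follows that
\begin{equation}\label{eq:step1-small}
	\|\bar m-m\|_{L^r(S)}+\|\bar\Phi-\Phi\|_{C^1(S)}\to0\qquad\text{as }w\to0 .
\end{equation}

Outside $Z_w$ we have $\bar m=m+c_w$, so $\bar G-G$ and its gradient tend to $0$ uniformly there. On
$Z_w$, whose measure tends to $0$, the functions $\bar G-G$ and $\partial_y(\bar G-G)$ are bounded
independently of $w$, and
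\[
	\partial_x(\bar G-G)=-qy^{-q}\bar m^{q-1}\chi\,\psi_w'\,(m_*-m)+O(1).
\]
Using \eqref{eq:J}, $\int_\T|\psi_w'|=2N$, and $|\supp\chi|\le2|K|$, we obtain
\begin{equation}\label{eq:step1-cost}
	\limsup_{w\to0}\|\bar G-G\|_{W^{1,1}(S)}\le C(R')^\theta N|K| .
\end{equation}

\medskip
\emph{Step 2: the corrector.}
Set
\[
	a=q^{-1}y^qm^{1-q},\qquad\bar a=q^{-1}y^q\bar m^{1-q},
\]
so that $0<a\le CR$. For each $y$, let $E^0(\cdot,y)$ be the continuous function on $\T$ which
vanishes at the nodes and solves $E^0_{xx}=a$ between consecutive nodes. It depends smoothly on $y$.
It is convex and non-positive between consecutive nodes, and $|E^0|\le\frac18(\pi/N)^2\sup a$. In
the sense of distributions on $\T$,
\[
	E^0_{xx}=a-\sum_ia_i(y)\,\delta_{x_i},\qquad a_i(y)\ge0,\qquad
	\sum_ia_i(y)=\int_\T a\dd x\le CR .
\]
Let $\rho_w$ be a standard mollifier in $x$, supported in $[-w,w]$, and let $E=\rho_w*E^0$. Then
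$E\in C^\infty(S)$ and
\begin{equation}\label{eq:E}
	|E|\le\frac{CR}{N^2},\qquad E_{xx}=\rho_w*a-\sum_ia_i(y)\,\rho_w(x-x_i).
\end{equation}

The ratio $(\rho_w*a)/\bar a$ is bounded independently of $w$ and tends to $1$ uniformly outside
$Z_w$. If $y\in K$ and $|x-x_i|\le w$, then $\bar m=m_*+c_w$, so that $1/\bar a\le2q/R'$ for small
$w$. Therefore
\begin{equation}\label{eq:defect}
	\limsup_{w\to0}\ \sup_{y\in K}\int_\T\Bigl|1-\frac{E_{xx}}{\bar a}\Bigr|\dd x\le C\,\frac R{R'} .
\end{equation}
We now fix $w$ so small that the left-hand side of \eqref{eq:step1-small} is at most $\eta/4$, and
that the bounds in \eqref{eq:step1-cost} and \eqref{eq:defect} hold for this $w$ up to an error
$\eta/4$.

\medskip
\emph{Step 3: concentration of $U'$.}
Divide $K$ into finitely many intervals of length at most $\eps$. On each of them, replace $U'$ by a
smooth function with the same integral, with values in $[0,2M/\delta]$, and supported in the
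concentric closed interval of relative length $\delta$. This defines $\hat K$ and a non-decreasing
function $\hat U$ with $\hat U(1)=U(1)$. The difference $\omega=\hat U-U$ is smooth, is supported in
$K$, and satisfies
\begin{equation}\label{eq:omega}
	|\omega|\le M\eps,\qquad|\omega'|\le\frac{2M}\delta,\qquad\int_1^2|\omega'|\dd y\le2 .
\end{equation}
Define
\[
	\hat\Phi=\bar\Phi+\omega E,\qquad\text{so that}\qquad\hat m=\bar m+\omega E_{xx} .
\]
As $\eps\to0$, we have $\hat U\to U$, $\hat\Phi_x\to\bar\Phi_x$, and $\hat m\to\bar m$ uniformly.
Hence for small $\eps$ the pair $(\hat U,\hat\Phi)$ is admissible and satisfies \ref{it:structure}
and \ref{it:small}. Since $\hat\Phi_y-\bar\Phi_y=\omega'E+\omega E_y$, property \ref{it:order}
follows from \eqref{eq:E} and \eqref{eq:omega}.

Finally, $\hat G-\bar G=\Theta\bigl(x,y,\omega(y)\bigr)$, where
\[
	\Theta(x,y,t)=t-y^{-q}\bigl[(\bar m+tE_{xx})^q-\bar m^q\bigr].
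\]
The function $\Theta$ does not depend on $\eps$ and is smooth for small $|t|$. It satisfies
$\Theta(x,y,0)=0$ and $\Theta_t(x,y,0)=1-E_{xx}/\bar a$. By \eqref{eq:omega}, uniformly on $S$,
\[
	\hat G-\bar G=O(\eps),\qquad\partial_x(\hat G-\bar G)=O(\eps),\qquad
	\partial_y(\hat G-\bar G)=\omega'\Bigl(1-\frac{E_{xx}}{\bar a}\Bigr)+O(\eps).
\]
Since $\omega'$ is supported in $K$, \eqref{eq:defect} and \eqref{eq:omega} give
\[
	\|\hat G-\bar G\|_{W^{1,1}(S)}\le C\,\frac R{R'}+\frac\eta2+O(\eps).
\]
Together with \eqref{eq:step1-cost}, this proves \ref{it:cost} for small $\eps$.
\end{proof}

\begin{theorem}\label{thm:creation}
Let $p\in(1,\infty)\setminus\{2\}$, $\gamma>1$, and $\lambda>0$. Let $\Omega$ be a bounded Lipschitz
domain in $\R^2$, or the product of such a domain with a bounded Lipschitz domain in $\R^{n-2}$.
Then there exists
\[
	g\in W^{1,1}(\Omega)\cap\bigcap_{r<\infty}L^r(\Omega),\qquad
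	\text{with }g\in L^\infty(\Omega)\text{ if }p<2,
\]
for which $F$ has a unique minimizer $u$, and $u$ is continuous with $Du=D^cu\ne0$.
\end{theorem}

\begin{proof}
\emph{Step 1: iteration.}
Let $\Phi_0=0$ and $K_0=[5/4,7/4]$. Let $U_0$ be smooth and non-constant, with $U_0'$ supported in
$K_0$ and $0\le U_0'\le M_0$, where $M_0\in(0,1]$ will be chosen below. For $j\ge0$ set
\[
	R_j=2^{j^2},\quad\delta_j=2^{j^3-(j+1)^3},\quad M_j=2^{j+j^3}M_0,\quad
	N_j=\bigl\lceil2^{1+2j^3/3}\bigr\rceil,\quad\eta_j=\frac{2^{-j}}{100}.
\]
Note that $M_{j+1}=2M_j/\delta_j$. We pass from $(U_j,\Phi_j,K_j)$ to
$(U_{j+1},\Phi_{j+1},K_{j+1})$ by Lemma~\ref{lem:step}, applied with these parameters, with
$R'=R_{j+1}$, and with $r=j+1$. Property \ref{it:structure} ensures that the assumptions hold at
every stage. We have $|K_j|=2^{-1-j^3}$, and \ref{it:order} and \ref{it:cost} become
\begin{align*}
	\|\partial_y\Phi_{j+1}-\partial_y\Phi_j\|_\infty
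	&\le CM_0\,2^{\,j^2+j+(j+1)^3-4j^3/3}+\eta_j,\\
	\|G_{j+1}-G_j\|_{W^{1,1}(S)}
	&\le C\bigl(2^{\,\theta(j+1)^2-j^3/3}+2^{-2j-1}\bigr)+\eta_j .
\end{align*}
Both right-hand sides are summable in $j$. Using also \ref{it:small}, we can fix $M_0$ so small that
\begin{equation}\label{eq:C1-small}
	\|\partial_x\Phi_j\|_\infty\le\tfrac1{20},\qquad\|\partial_y\Phi_j\|_\infty\le\tfrac1{20}
	\qquad\forall j\ge0 .
\end{equation}

The sequence $\partial_x\Phi_j$ converges uniformly. Moreover $U_j\to U$ uniformly, $m_j\to m$ in
$L^r(S)$ for every $r<\infty$, and $G_j\to G$ in $W^{1,1}(S)$. Therefore
\begin{equation}\label{eq:limit}
	G=U-(m/y)^q\in W^{1,1}(S).
\end{equation}
Outside $K_j$ we have $U=U_j$. Hence $U$ is continuous, non-constant, and locally constant outside
the compact null set $K_\infty=\bigcap_jK_j$. If $p<2$, then $q>1$, and $m_j^{1-q}>1/2$ gives
$0\le m\le2^\theta$.

\medskip
\emph{Step 2: the foliations.}
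Identify $\R^2$ with $\mathbb C$. Let $\vartheta_j=x+\partial_x\Phi_j$, so that
$\partial_x\vartheta_j=m_j$ and $\vartheta_j(x+\pi,y)=\vartheta_j(x,y)+\pi$. For $x\in\R/2\pi\Z$ and
$y\in[1,2]$ define
\[
	\Gamma_j(x,y)=\frac1{2\mathrm i}\int_x^{x+\pi}e^{\mathrm i\vartheta_j(t,y)}\dd t,\qquad
	X_j(x,y)=y\,\Gamma_j(x,y).
\]
Then $\partial_xX_j=\mathrm iye^{\mathrm i\vartheta_j}$. Thus $X_j(\cdot,y)$ is a closed curve with
unit normal $e^{\mathrm i\vartheta_j}$ and curvature $m_j/y$. For $y\notin[9/8,15/8]$ we have
$X_j=ye^{\mathrm ix}$. An integration by parts gives
\[
	\partial_y\Gamma_j=\frac12\int_x^{x+\pi}e^{\mathrm i\vartheta_j}\,\partial_x\partial_y\Phi_j\dd t
	=-e^{\mathrm i\vartheta_j}\partial_y\Phi_j
	-\frac{\mathrm i}2\int_x^{x+\pi}e^{\mathrm i\vartheta_j}m_j\,\partial_y\Phi_j\dd t .
\]
Since $m_j>0$ and $\int_\T m_j\dd x=\pi$, we deduce
\[
	\bigl|y^{-1}\partial_xX_j-\mathrm ie^{\mathrm ix}\bigr|\le\|\partial_x\Phi_j\|_\infty,\qquad
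	\bigl|\partial_yX_j-e^{\mathrm ix}\bigr|
	\le\frac\pi2\|\partial_x\Phi_j\|_\infty+(2+\pi)\|\partial_y\Phi_j\|_\infty .
\]

Define $\Psi_j(ye^{\mathrm ix})=X_j(x,y)$ on the annulus $\mathcal A=\{1\le|\xi|\le2\}$, and
$\Psi_j(\xi)=\xi$ elsewhere. This map is smooth, and $\|D\Psi_j-\mathrm{Id}\|\le1/2$ on $\R^2$ by
\eqref{eq:C1-small}. Hence $\Psi_j$ is a diffeomorphism of $\R^2$ which maps $\mathcal A$ onto
itself, and it is bi-Lipschitz with constants independent of $j$. Since $\vartheta_j$ converges
uniformly, $\Psi_j$ converges uniformly to a bi-Lipschitz homeomorphism $\Psi$, and
$\Psi_j^{-1}\to\Psi^{-1}$ uniformly. We write $X(x,y)=\Psi(ye^{\mathrm ix})$.

\medskip
\emph{Step 3: the field and the minimizer.}
Fix a piecewise polynomial function $\zeta\in C^1\bigl([0,\infty);[0,1]\bigr)$ with
$\zeta(t)=2t-t^2$ on $[0,1]$, $\zeta=1$ on $[1,2]$, and $\zeta=0$ on $[3,\infty)$. Let
$z_0(\xi)=\zeta(|\xi|)\xi/|\xi|$ and $k_0=\Div z_0$. On $\mathcal A$ define
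\[
	z_j\bigl(X_j(x,y)\bigr)=e^{\mathrm i\vartheta_j(x,y)},\qquad u_j\bigl(X_j(x,y)\bigr)=U_j(y).
\]
Outside $\mathcal A$ put $z_j=z_0$, with $u_j=U(1)$ for $|\xi|<1$ and $u_j=U(2)$ for $|\xi|>2$.

Then $z_j\in C_c^1(\R^2;\R^2)$ and $|z_j|\le1$. In $\mathcal A$ the field $z_j$ is the outer unit
normal to the leaves of a smooth foliation, so its divergence $k_j$ is their curvature:
$k_j\circ X_j=m_j/y$. Since $U_j$ is non-decreasing, $z_j\cdot\nabla u_j=|\nabla u_j|$ everywhere.

By Steps 1 and 2, $z_j\to z$ and $u_j\to u$ uniformly. Since the maps $\Psi_j$ are uniformly
bi-Lipschitz and converge uniformly, we also have $k_j\to k$ in $L^r(\R^2)$ for every $r<\infty$.
The limits satisfy
\[
	\Div z=k,\qquad k\circ X=m/y,\qquad u\circ X=U .
\]
By lower semicontinuity,
\[
	|Du|(\R^2)\le\liminf_j\int z_j\cdot\nabla u_j=-\lim_j\int k_ju_j=-\int ku .
\]
So $Du$ is a finite measure. Mollifying $z$ shows that the last expression equals
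$\int z\cdot\dd Du$, and therefore $\int z\cdot\dd Du=|Du|(\R^2)$.

The function $u$ is continuous and non-constant. It is locally constant outside the compact set
$\Psi(\{|\xi|\in K_\infty\})$, which is null because $\Psi$ is Lipschitz. Hence $Du=D^cu\ne0$.

\medskip
\emph{Step 4: the input.}
Set $g=u-\beta(k)$. In $\mathcal A$ we have $g\circ X=G$, so $g$ is of class $W^{1,1}$ in the
interior of $\mathcal A$ by \eqref{eq:limit}. Outside $\{9/8\le|\xi|\le15/8\}$ the function
$g+\beta(k_0)$ is locally constant. Now $k_0$ is a Lipschitz and piecewise monotone function of
$|\xi|$ with compact support, so $\beta(k_0)$ is bounded and belongs to $W^{1,1}(\R^2)$. Thus
$g\in W^{1,1}_{\mathrm{loc}}(\R^2)\cap L^r_{\mathrm{loc}}(\R^2)$ for every $r<\infty$, and $g$ is
bounded if $p<2$.

We have $k=|u-g|^{p-2}(u-g)$, so both conditions in \eqref{eq:saturation} hold on any bounded domain
containing $\supp z$. They are preserved if $u$, $g$, and $z$ are composed with a translation and a
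dilation. We may therefore assume that $\supp z$ lies in the given planar domain. If $n\ge3$, we
extend $u$, $g$, and $z$ so that they do not depend on the other variables, the other components of
$z$ being zero. Identity \eqref{eq:green} follows by mollifying $z$, since the mollified fields have
zero normal component on $\partial\Omega$.

Thus $z$ is a calibration of $(u,g)$ in $\Omega$. We multiply $u$ and $g$ by the constant of
Remark~\ref{rmk:scaling} and conclude by Lemma~\ref{lem:calibration}.
\end{proof}

\subsection{No Cantor part is created}\label{sec:domination}

We start with the quadratic fidelity, to which the other cases will be reduced. As in \cite{LR}, we
test the differentiated equation with the derivative of a convex function of the gradient. This
function is chosen so that the error produced by a cut-off disappears in the limit.

\begin{proposition}\label{prop:quadratic}
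Let $f\in L^2(\Omega)$, $\tau>0$, and let $\bar u$ minimize $\TV(v)+\frac1{2\tau}\|v-f\|_2^2$. If
$B\subset\Omega$ is open and $f\in\BV(B)$, then $|D^s\bar u|\le|D^sf|$ in $B$.
\end{proposition}

\begin{proof}
For $\eps\in(0,1)$ let $f_\eps=\rho_\eps*f$, with $f$ extended by zero, and let
$W_\eps(\xi)=\sqrt{\eps^2+|\xi|^2}+\frac\eps2|\xi|^2$. Let $u_\eps$ minimize
\[
	\int_\Omega W_\eps(\nabla v)+\frac1{2\tau}\|v-f_\eps\|_2^2
\]
in $H^1(\Omega)$. It is bounded by truncation, and it is smooth in $\Omega$ by the regularity theory
for uniformly elliptic equations \cite{Giusti}. Comparison with $0$ gives
\begin{equation}\label{eq:energy}
	\int_\Omega\bigl(|\nabla u_\eps|+\eps|\nabla u_\eps|^2+u_\eps^2\bigr)\le C .
\end{equation}
Smooth functions are dense in $\BV(\Omega)\cap L^2(\Omega)$ for $L^2$ convergence together with
convergence of $\TV$. By compactness, lower semicontinuity, and the uniqueness of $\bar u$, it
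follows that $u_\eps\to\bar u$ in $L^1(\Omega)$.

Write $t=|\nabla u_\eps|$ and $A=D^2W_\eps(\nabla u_\eps)$, so that
$0\le A\le(t^{-1}+\eps)\mathrm{Id}$. Differentiating the Euler--Lagrange equation we get
\[
	\tau\Div(A\nabla\partial_iu_\eps)=\partial_iu_\eps-\partial_if_\eps,\qquad i=1,\dots,n .
\]
Fix $\varphi\in C_c^\infty(B)$ and $L,M>0$. Below, $C$ is independent of $\eps$, $L$, and $M$. The
map $P(\xi)=(1-L/|\xi|)_+\,\xi/|\xi|$ is Lipschitz. For $|\xi|>L$ its differential is symmetric and
$DP(\xi)\ge L|\xi|^{-4}\xi\otimes\xi$. We test the $i$-th equation with
$\varphi^2P_i(\nabla u_\eps)$ and sum over $i$. Young's inequality and \eqref{eq:energy} give
\begin{align*}
	\frac1\tau\int\varphi^2P(\nabla u_\eps)\cdot(\nabla u_\eps-\nabla f_\eps)
	&\le-\int_{\{t>L\}}\Bigl(\frac{L\varphi^2}{t^2}A\nabla t\cdot\nabla t
	+2\varphi\Bigl(1-\frac Lt\Bigr)A\nabla t\cdot\nabla\varphi\Bigr)\\
	&\le\frac1L\int t^2A\nabla\varphi\cdot\nabla\varphi
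	\le\frac1L\int(t+\eps t^2)|\nabla\varphi|^2\le\frac CL .
\end{align*}
We have $P(\nabla u_\eps)\cdot\nabla u_\eps=(t-L)_+$ and
$|P(\nabla u_\eps)|\le\mathbf 1_{\{t>L\}}$, and the set $\{t>L\}$ has measure at most $C/L$. Hence
\begin{equation}\label{eq:tail}
	\int\varphi^2(|\nabla u_\eps|-L)_+\le\int\varphi^2(|\nabla f_\eps|-M)_++\frac{C(1+M)}L .
\end{equation}

For small $\eps$, Jensen's inequality gives on $\supp\varphi$
\[
	(|\nabla f_\eps|-M)_+\le\rho_\eps*\bigl((|\nabla f|-M)_+\mathcal L^n+|D^sf|\bigr).
\]
On the other hand, $\nabla u_\eps$ is the sum of a field of modulus $(t-L)_+$ and a field bounded by
$L$. The weak$^*$ limits of the latter are absolutely continuous. Letting $\eps\to0$ in
\eqref{eq:tail} we therefore obtain
\[
	\int\varphi^2\dd|D^s\bar u|
	\le\int\varphi^2\dd|D^sf|+\int\varphi^2(|\nabla f|-M)_++\frac{C(1+M)}L .
\]
We conclude by sending first $L\to\infty$ and then $M\to\infty$.
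\end{proof}

\begin{theorem}\label{thm:domination}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, $\lambda,\gamma>0$, and
$g\in\BV(\Omega)\cap L^p(\Omega)$. Assume one of the following:
\begin{enumerate}
	\item\label{it:p2} $p=2$;
	\item\label{it:pbig} $2<p<\infty$ and $g$ is bounded;
	\item\label{it:psmall} $1<p<2$ and $g$ is bounded and continuous.
\end{enumerate}
Then every minimizer $u$ of $F$ satisfies $|D^su|\le|D^sg|$. In particular $u\in\SBV(\Omega)$ if
$g\in\SBV(\Omega)$, and $u\in W^{1,1}(\Omega)$ if $g\in W^{1,1}(\Omega)$.
\end{theorem}

\begin{proof}
We may assume $u\ne g$. Let $b$ be as in Lemma~\ref{lem:necessary}. In case \ref{it:p2} we have
$b(s)=s/\tau$ for some $\tau>0$. Then \eqref{eq:VI} says that $u$ is the minimizer in
Proposition~\ref{prop:quadratic} with $f=g$, and the result follows.

In the other two cases $u$ is bounded. Let $B\subset\Omega$ be open and let $I$ be a compact
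interval. Suppose that, on $B$, the function $s=u_I-g$ takes values in a compact interval on which
$b$ is $C^1$. We claim that
\begin{equation}\label{eq:claim}
	|D^su_I|\le|D^sg|\qquad\text{in }B .
\end{equation}

Choose $\tau>0$ with $\tau b'\le1$ on that interval, and set $f=u_I-\tau b(s)$. Then
$f\in L^\infty(\Omega)\cap\BV(B)$. Let $\bar u$ be the minimizer in
Proposition~\ref{prop:quadratic} for these $f$ and $\tau$. We apply Lemma~\ref{lem:truncation} to
$u$, and also to $\bar u$ with input $f$ and the function $t\mapsto t/\tau$. It shows that both
$h=u_I$ and $h=\bar u_I$ satisfy
\[
	\TV(v)-\TV(h)+\frac1\tau\int_\Omega(h-f)(v-h)\ge0
	\qquad\text{for all $v\in\BV(\Omega)$ with values in $I$}.
\]
Testing each inequality with the other function and adding, we get $u_I=\bar u_I$. Consequently
$|D^su_I|\le|D^s\bar u|\le|D^sf|$ in $B$.

By Proposition~\ref{prop:BV}\ref{it:chain}, $\tau D^sb(s)=a\,D^ss$ in $B$, with $0\le a\le1$. We
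have $a>0$ on $J_s$, because $b$ is strictly increasing. Outside $J_s$ the function $a$ can vanish
only on $\{\tilde s=0\}$, which is $|D^cs|$-negligible. After changing $a$ on a $|D^ss|$-negligible
set we may thus assume that $0<a\le1$ everywhere in $B$. Now $D^sf=(1-a)D^su_I+a\,D^sg$, so
\[
	|D^su_I|\le(1-a)|D^su_I|+a|D^sg| .
\]
Rearranging and dividing by $a$ proves \eqref{eq:claim}.

In case \ref{it:pbig} we have $b\in C^1(\R)$. It suffices to take $B=\Omega$ and an interval $I$
containing the range of $u$.

In case \ref{it:psmall}, $b$ is $C^1$ away from $0$. Consider the countably many pairs $(B,I)$ in
which $B\Subset\Omega$ is a ball with rational center and radius, $I$ is a non-degenerate compact
interval with rational endpoints, and $I\cap g(\overline B)=\emptyset$. For each of them,
$I-g(\overline B)$ is a compact interval not containing $0$, so \eqref{eq:claim} holds.

Every point of $J_u$ belongs to $J_{u_I}\cap B$ for one of these pairs. Since $D^jg=0$,
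\eqref{eq:claim} gives $D^ju=0$. The sets $B\cap\{\tilde u\in I\}$ cover $\{\tilde u\ne g\}$, so
$|D^cu|\le|D^sg|$ on the latter set by \eqref{eq:claim} and
Proposition~\ref{prop:BV}\ref{it:trunc}. On $\{\tilde u=g\}$ we have $D^cu=D^cg$, by
Proposition~\ref{prop:BV}\ref{it:null} applied to $u-g$.
\end{proof}

\begin{remark}\label{rmk:1d}
For $n=1$, the setting of \cite{LMS}, no exponent $1<p<\infty$ creates a Cantor part. Let
$g\in\BV(\Omega)$ and let $u\ne g$ be a minimizer. By \eqref{eq:VI}, the primitive $z$ of $b(u-g)$
which vanishes at the left endpoint satisfies $|z|\le1$ and $Du=z|Du|$. Near a point where $u$ and
$g$ are continuous and different, $z$ is strictly monotone. So $|z|<1$ and $Du=0$ near that point.
Therefore $D^cu$ is concentrated on $\{\tilde u=\tilde g\}$, where it coincides with $D^cg$.
\end{remark}

\section{The exponents \texorpdfstring{$p=1$ and $p=\infty$}{p=1 and p=infinity}}
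\label{sec:endpoint}

For these exponents the curvature of the level sets does not determine $u-g$, and no iteration is
needed. It is enough that the input have a Cantor function as its trace on suitable hyperplanes.

\begin{theorem}\label{thm:endpoint}
Let $n\ge2$, $\Omega=(0,1)^n$, $p\in\{1,\infty\}$, and $r\in[1,\infty)$. Assume that $\gamma>1$ and
$\lambda>0$, or that $p=\gamma=1$ and $\lambda\ge6$. Then there exists
$g\in W^{1,r}(\Omega)\cap C(\overline\Omega)$ such that every minimizer $v$ of $F$ has $D^cv\ne0$.
\end{theorem}

\begin{proof}
Write $x=x_1$ and $y=x_2$. The functions we construct do not depend on the other variables. Choose
$\alpha\in(0,1)$ with $(1-\alpha)(r-1)<1$. Let $U:\R\to[0,1]$ be a non-decreasing, $\alpha$-H\"older
Cantor function with $U=0$ on $(-\infty,0.45]$ and $U=1$ on $[0.55,\infty)$.

We use the classical extension by averages,
\[
	\bar U(y,d)=\int_0^1U(y+td)\dd t .
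\]
It is continuous, non-decreasing in $d$, and $\bar U(y,0)=U(y)$. For $d\ne0$ it is $C^1$, and both
partial derivatives are bounded by $|U(y+d)-U(y)|/|d|$. Since
$\int_\R|U(y+d)-U(y)|\dd y=|d|$, we get
\[
	\int_\R|\nabla\bar U(y,d)|^r\dd y\le C|d|^{-(1-\alpha)(r-1)} .
\]
Hence $\bar U\in W^{1,r}_{\mathrm{loc}}(\R^2)$.

Fix $\chi_1\in C_c^\infty\bigl((0.2,0.8);[0,1]\bigr)$ with $\chi_1=1$ on $[0.3,0.7]$. Fix
$\chi_2\in C_c^\infty\bigl((0,1);[0,1]\bigr)$ with $\chi_2=1$ on $[0.2,0.8]$, monotone on each side
of this interval, and with $|\chi_2'|\le6$. The fields $z$ below are Lipschitz with zero normal
component on $\partial\Omega$, so they satisfy \eqref{eq:green}. By Lemma~\ref{lem:calibration} and
Remark~\ref{rmk:scaling}, it suffices to find a calibrated pair $(u,g)$ for which the conclusions of
that lemma force $D^cv\ne0$.

\medskip
\emph{Case $p=1$.}
Let $\Lambda=\lambda$ if $\gamma=1$, and $\Lambda=6$ otherwise. Take an integer $N\ge50\Lambda$ and
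set
\[
	\sigma(x)=\Lambda\dist\bigl(x,\tfrac1N\Z\bigr),\qquad
	d(x)=-\sign\bigl(\sigma'(x)\bigr)\dist\bigl(x,\tfrac1{2N}\Z\bigr),\qquad
	Y=y+\int_0^x\frac{\sigma}{\sqrt{1-\sigma^2}} .
\]
Then $0\le\sigma\le0.01$ and $0\le Y-y\le0.02$. The function $d$ is continuous and piecewise affine
with slopes $\pm1$, and $|d|\le0.01$. Define
\[
	u=U(Y),\qquad g=\bar U\bigl(Y,d(x)\bigr),\qquad
	z=\chi_1(y)\,\sigma(x)\,e_1+\chi_2(y)\sqrt{1-\sigma(x)^2}\,e_2 .
\]
Then $g\in W^{1,r}(\Omega)\cap C(\overline\Omega)$ and $|z|\le1$. The two terms of
$k=\chi_1\sigma'+\chi_2'\sqrt{1-\sigma^2}$ have disjoint supports, so $\|k\|_\infty=\Lambda$.

Both $Du$ and $u-g$ vanish outside $B=\{0.4<Y<0.6\}$. In $B$ we have $z=\nabla Y/|\nabla Y|$ and
$k=\sigma'=\pm\Lambda$. Moreover $k(u-g)\ge0$ by the choice of the sign of $d$, and $u\not\equiv g$.
Thus $z$ is a calibration of $(u,g)$.

Let $v$ satisfy \eqref{eq:rigidity}. In the $C^1$ coordinates $(x,Y,x_3,\dots,x_n)$ the set $B$ is a
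box, and the first condition gives $v=V(Y)$ in $B$ for some function $V$. The second condition gives
$k(v-g)\ge0$ a.e.\ in $B$. That is, $V(Y)\ge\bar U(Y,d)$ where $d<0$, and $V(Y)\le\bar U(Y,d)$ where
$d>0$. Letting $d\to0$ from both sides, we find $V=U$ a.e.\ in $(0.4,0.6)$. Hence $v=u$ in $B$, and
$D^cv\ne0$.

\medskip
\emph{Case $p=\infty$.}
Let $u=U(y)$ and $z=\chi_2(y)e_2$, so that $k=\chi_2'$. Set
\[
	g_0=(1-x)\bigl(\bar U(y,-x)+1\bigr)+x\bigl(\bar U(y,1-x)-1\bigr),\qquad
	g=\chi_1g_0+(1-\chi_1)g_1,
\]
where $g_1=-1$ for $y<1/2$ and $g_1=2$ for $y\ge1/2$. Since $\chi_1=1$ near $y=1/2$, we have
$g\in W^{1,r}(\Omega)\cap C(\overline\Omega)$.

The two brackets in $g_0$ lie in $[u,u+1]$ and in $[u-1,u]$ respectively. Where $\chi_1<1$ we have
$|u-g_1|=1$. Hence $|u-g|\le1$. Moreover $u-g=1$ where $k>0$, and $u-g=-1$ where $k<0$. Thus $z$ is
a calibration of $(u,g)$.

Let $v$ satisfy \eqref{eq:rigidity} and $\|v-g\|_\infty=1$. Then $v=V(y)$ for some function $V$. For
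$y\in(0.3,0.7)$ we have $g\to U(y)+1$ as $x\to0$, and $g\to U(y)-1$ as $x\to1$. The bound
$|V-g|\le1$ then forces $V=U$ a.e.\ in $(0.3,0.7)$, so $D^cv\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three conditions on $p$ are sufficient by Theorem~\ref{thm:domination}.
Theorem~\ref{thm:endpoint} excludes $p=1$ and $p=\infty$ for all three classes of inputs.
Theorem~\ref{thm:creation} excludes $1<p<2$ for the first two classes and $2<p<\infty$ for the
first.
\end{proof}

\begin{remark}\label{rmk:sharpness}
By Theorem~\ref{thm:domination}, the input in Theorem~\ref{thm:creation} cannot be taken bounded
when $p>2$, nor bounded and continuous when $p<2$. This agrees with the construction: on the strips
of Lemma~\ref{lem:step}, the difference $u-g$ tends to infinity in the first case and to zero in the
second. By Remark~\ref{rmk:1d}, the assumption $n\ge2$ cannot be removed from
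Theorem~\ref{thm:creation} either.
\end{remark}

\end{document}
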